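\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\R{\mathbb{R}}
\def\ld{\log_2}
\def\ax#1{\par\smallskip\noindent{\bf (#1)}}

\title{One Counting Argument for a Fair Human-Power Objective:\\
Desiderata, Functional Forms, and Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heitzig and Potham build an objective for empowerment-preserving AI by
aggregating five times: over successor states, goals, humans, time, and
uncertainty. Their main result is that their axioms determine the functional
form of each aggregation, and their proof draws on six theorems from decision
and welfare theory. We obtain the same result, including its intermediate
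claims, from one short counting lemma, which we prove in full. We import only
the solution of Cauchy's equation and the convexity of continuous
midpoint-convex functions. Time needs no separate representation theorem,
because a rescaling makes its aggregator symmetric. The proof also shows that
two of the axioms are redundant and that two of the three forms listed for time
cannot occur.
\end{abstract}

\section{Introduction}

If an AI agent is to preserve human power, it needs a way to measure that power,
and the measure needs a justification that people can check. Heitzig and Potham
[2026], below HP, give an axiomatic one. They start from a person's capability
to attain a goal and aggregate it step by step into a long-term objective for a
population. Their Propositions 1, 2, 4, 5, and 6 give the form that each step
must take. We call these five statements together the {\em characterization
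theorem}.

HP's proof uses the additive representation theorem of Debreu [1960] three times
and the expected utility theorem [von Neumann and Morgenstern, 1947] twice. It
also uses results of Koopmans [1960], Pfanzagl [1959], Dasgupta {\em et al.}
[1973], and Roberts [1980]. Much of this is more general than the problem
requires. Debreu's theorem handles a fixed number of coordinates without any
symmetry. HP's axioms cover lists of every length, so an improvement can be
repeated as often as we like, and its size can be found by counting.

\paragraph{Related work}
Measuring by counting copies goes back to H\"older [1901]. Wakker [1986],
building on work of Camacho, used repetitions to obtain additive utility on
sequences, and Kothiyal {\em et al.} [2014] treated averages over sequences of
variable length. Pivato [2014] represents symmetric separable orders in ordered
abelian groups. That continuity on a connected domain yields an Archimedean
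property is familiar in measurement theory [Krantz {\em et al.}, 1971]. Our
Lemma~\ref{lem:count} is a short version of this line of argument, and its ideas
belong to those authors. Lemma~\ref{lem:lottery} is a variant of the theorem on
means of Kolmogorov [1930] and Nagumo [1930]. Deducing power laws from
homogeneity is classical [Hardy {\em et al.}, 1934; Bohnenblust, 1940], and
replacing the tail of a stream by its value is the recursion of Koopmans [1960].
Ruiz-Serra {\em et al.} [2026] build on HP's formula for individual power. We
know of no proof of the characterization theorem other than HP's.

\paragraph{Contribution}
We simplify the proof in three ways. First, all five separability statements
come from one lemma with an elementary proof. None of the six results above is
used. Second, the aggregations over goals and over humans become the same
problem under the substitution $x=2^{-I}$, so we solve that problem once. Third,
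we show that the aggregator over time becomes symmetric when each date is
rescaled by a suitable factor, so that it is a third instance of the same
problem. This replaces the route through Debreu, Koopmans, and Pfanzagl, and it
is the step we have not seen elsewhere.

Section~\ref{sec:axioms} states the axioms and the theorem.
Section~\ref{sec:tools} presents the lemmas and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{app:proofs} contains complete proofs.

\section{Axioms and Functional Forms for Human Power}
\label{sec:axioms}

\paragraph{Framework}
A robot and a set $\mathcal H$ of humans follow given policies in a finite
acyclic stochastic game form with terminal states $\mathcal S^\top$. A goal
$g\in\mathcal G_h$ of human $h$ is a set of states. The capability $C_h^g(s)$ of
attaining $g$ from state $s$ is computed from the capabilities at the successors
of $s$. Capabilities are aggregated over goals into individual power $I_h(s)$,
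then over humans into present power $P(s)$, along a trajectory into
$T(s_{\ge t})$, and over the random trajectory into long-term power $L(s_t)$.

\paragraph{Task}
Each level has one aggregator $\Phi$, common to all games, which we want to
determine. We keep HP's labels for the axioms and propositions. We write the
axioms as the conditions on $\Phi$ that HP's proofs work with, and we use the
same domains.\footnote{These domains are part of HP's argument. For example,
their coverage condition (G1) would put an entry $1$ into every list of
capabilities and so make (I6) vacuous. Their proof admits all nonzero lists.}
Table~\ref{tab:forms} summarizes the result.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Form & Results cited by HP & Lemma used here\\
\midrule
$C$ & $F^G(\E f^G(C'))$ & von Neumann--Morgenstern & \ref{lem:lottery}\\[2pt]
$I$ & $\lambda\ld\sum_g (C_h^g)^\zeta$ & Debreu, Dasgupta et al., Roberts
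    & \ref{lem:sum}\\[2pt]
$P$ & $-\lambda\ld\sum_h 2^{-\xi I_h}$ & Debreu, Dasgupta et al., Roberts
    & \ref{lem:sum}\\[2pt]
$T$ & $-\lambda\ld\sum_{u\ge t}\gamma_r^{u-t}2^{-\eta P(s_u)}$
    & Debreu, Koopmans, Pfanzagl & \ref{lem:time} (via \ref{lem:sum})\\[2pt]
$L$ & $\lambda\E T$ or $\pm\lambda\ld\E 2^{-\rho T}$
    & von Neumann--Morgenstern, Pfanzagl & \ref{lem:lottery}\\
\bottomrule
\end{tabular}
\caption{The five aggregations. Lemmas~\ref{lem:lottery} and~\ref{lem:sum} both
come from Lemma~\ref{lem:count}.}
\label{tab:forms}
\end{table}

\paragraph{Terminology}
Lists are finite and nonempty. We write $(x,y)$ for concatenation,
$x^{\times k}$ for $k$ copies of $x$, and $S_f(x)=\sum_i f(x_i)$. A function
$\Phi$ on lists is \textbf{\textit{responsive}} if it is continuous and strictly
increasing in each entry when the others are fixed. It is
\textbf{\textit{independent}} if, for lists $x,y$ of equal length that agree at
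some position, the sign of $\Phi(y)-\Phi(x)$ does not depend on the shared
entry. Two functions \textbf{\textit{rank alike}} if
$A(x)\le A(y)\Leftrightarrow B(x)\le B(y)$. An operation $\theta$
\textbf{\textit{preserves strict comparisons}} if $\Phi(x)<\Phi(y)$ implies
$\Phi(\theta x)<\Phi(\theta y)$. For lists we assume this only when $x$ and $y$
have equal length.

Lotteries have finite support, and $\delta_z$ is the point mass at $z$. A
function $\Phi$ on lotteries is responsive if $\Phi(\sum_i p_i\delta_{x_i})$ is
continuous in $p$ and, when all $p_i>0$, responsive in $x$. It is independent if
the sign of $\Phi(p\delta_z+(1-p)\nu)-\Phi(p\delta_z+(1-p)\mu)$ does not depend
on $z$.

\subsection{Individual-Level Metrics}

\paragraph{Capability to attain a goal \boldmath $C_h^g(s)$}
The axioms are as follows.
\ax{C1,\,4} For $s\notin g\cup\mathcal S^\top$, $C_h^g(s)=\Phi(\mu)$, where
$\mu$ is the law of $C_h^g(s')$ at the successor $s'$ when $h$ pursues $g$.
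\ax{C2} $C_h^g(s)=0$ exactly when $g$ is reached from $s$ with probability zero.
\ax{C3} $C_h^g(s)=1$ for $s\in g$, and $C_h^g(s)<1$ for $s\notin g$.
\ax{C5,\,6} $\Phi$ is responsive and independent.

\begin{proposition}\label{prop:C}
Given (C1--6), there are continuous, strictly increasing $f^G,F^G$ with
$F^G(f^G(0))=0$ and $F^G(f^G(1))<1$ such that
\[
C_h^g(s)=1_{s\in g}+1_{s\notin g\cup\mathcal S^\top}\,
F^G\big(\E_{s'}f^G(C_h^g(s'))\big).
\]
\end{proposition}

\paragraph{Aggregating over goals: \boldmath $I_h(s)$}
Here $I_h(s)=\Phi\big((C_h^g(s))_{g\in\mathcal G_h}\big)$, where $\Phi$ is
defined on all lists over $[0,1]$ that have a nonzero entry.
\ax{I1--3} $\Phi$ is symmetric, responsive, and independent.
\ax{I4} $\Phi(x,0)=\Phi(x)$.
\ax{I5} Replacing two entries $a<b$ by $a-\epsilon$ and $b+\epsilon$, with
$\epsilon>0$, strictly increases $\Phi$.
\ax{I6} Multiplying all entries by $\gamma\in(0,1)$ preserves strict
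comparisons.
\ax{I7} $\Phi(x^{\times k})=\Phi(x)+\Phi(1^{\times k})$ for all $k\ge1$.
\par\smallskip
HP's (I7) asks for additivity over all independent products of games. We need
only the case above, in which the second game has already ended in a state that
lies in all of its $k$ goals.\footnote{HP use
$C^{g^1\times g^2}=C^{g^1}C^{g^2}$ for general products. With a discount factor
$\gamma_h$ this can fail: two games that surely reach their goals in one step
give $\gamma_h$ on the left and $\gamma_h^2$ on the right. The identity does
hold in the case we use. So our (I7) follows both from HP's axiom about games
and from their numerical version $\Phi((x_iy_j)_{i,j})=\Phi(x)+\Phi(y)$.}

\begin{proposition}\label{prop:I}
Given (I1--4), $I_h(s)=F^I\big(\sum_g f^I(C_h^g(s))\big)$ with continuous,
strictly increasing $f^I,F^I$. Adding (I5) makes $f^I$ strictly convex. Adding
also (I6) gives $f^I(x)=\alpha x^\zeta$ with $\alpha>0$, $\zeta>1$. Adding also
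(I7) gives $F^I(y)=\lambda\ld(y/\alpha)$ with $\lambda>0$, that is,
$I_h(s)=\lambda\ld\sum_g C_h^g(s)^\zeta$.
\end{proposition}

\paragraph{Comparison with channel capacity}
HP also compare $I_h$ with the empowerment of Klyubin {\em et al.} [2005],
extending an argument of Myers {\em et al.} [2024]. This is not part of the
characterization theorem, but it too has a short proof. Let one action $a$ lead
to outcome $s$ with probability $p(s|a)$, and let the goals be the single
outcomes. As in HP's proof, a rational human has the undiscounted capabilities
$m_s=\max_a p(s|a)$.

\begin{proposition}\label{prop:K}
For every $\zeta\ge1$ and every distribution of $a$, mutual information and
conditional entropy satisfy
$\mathbb I(a;s)-(\zeta-1)\mathbb H(s|a)\le\ld\sum_s m_s^\zeta$.
\end{proposition}

\subsection{Population-Level Metrics}

\paragraph{Aggregating over humans: \boldmath $P(s)$}
Here $\Phi$ is defined on all real lists.
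\ax{P0--3} $P(s)=\Phi\big((I_h(s))_{h\in\mathcal H}\big)$, and $\Phi$ is
symmetric, responsive, and independent.
\ax{P4} $\Phi(x,z)\to\Phi(x)$ as $z\to\infty$.
\ax{P5} Adding any $\tau<0$ to all entries preserves strict comparisons.
\ax{P8} On lists with one entry, $\Phi(a+b)=\Phi(a)+\Phi(b)$.

\begin{proposition}\label{prop:P}
Given (P0--4), $P(s)=F^P\big(\sum_h f^P(I_h(s))\big)$ with continuous, strictly
increasing $f^P,F^P$. Adding (P5) gives $f^P(x)=-\alpha2^{-\xi x}$ with
$\alpha,\xi>0$. Adding also (P8) gives $F^P(y)=-\lambda\ld(-y/\alpha)$ with
$\lambda>0$, that is, $P(s)=-\lambda\ld\sum_h2^{-\xi I_h(s)}$.
\end{proposition}

For the last two claims, HP assume in addition either inequality aversion (P6)
or limited trade-offs (P7). We need neither.

\paragraph{Aggregating over time: \boldmath $T(s_{\ge t})$}
Again $\Phi$ is defined on all real lists, but it is not symmetric.
\ax{T1--3} $T(s_{\ge t})=\Phi(P(s_t),P(s_{t+1}),\dots)$, and $\Phi$ is
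responsive and independent.
\ax{T4} $\Phi(x,z)\to\Phi(x)$ as $z\to\infty$.
\ax{T5} Prefixing any common entry preserves strict comparisons.
\ax{T6} $\Phi(a,b,\dots)<\Phi(b,a,\dots)$ if $a<b$ and the remaining entries
agree.
\ax{T7} Adding any $\tau<0$ to all entries preserves strict comparisons.
\ax{T8} On lists with one entry, $\Phi(a+b)=\Phi(a)+\Phi(b)$.

\begin{proposition}\label{prop:T}
Given (T1--8), there are $\lambda,\eta>0$ and $\gamma_r\in(0,1)$ with
$T(s_{\ge t})=-\lambda\ld\sum_{u\ge t}\gamma_r^{u-t}2^{-\eta P(s_u)}$.
\end{proposition}

HP list this form together with a linear one and one with $\eta<0$, and then
choose among them. The axioms already make that choice, since the other two
forms violate (T4).

\paragraph{Aggregating over uncertainty: \boldmath $L(s)$}
Here $\Phi$ is defined on all lotteries on $\R$.
\ax{L1--3} $L(s_t)=\Phi(\mu)$, where $\mu$ is the law of $T(s_{\ge t})$, and
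$\Phi$ is responsive and independent.
\ax{L4} Adding any $\tau<0$ to all outcomes preserves strict comparisons.
\ax{L5} $\Phi(\delta_{a+b})=\Phi(\delta_a)+\Phi(\delta_b)$.

\begin{proposition}\label{prop:L}
Given (L1--5), there is $\lambda>0$ such that $L=\lambda\E T$, or
$L=\lambda\ld\E2^{-\rho T}$ with $\rho<0$, or $L=-\lambda\ld\E2^{-\rho T}$ with
$\rho>0$.
\end{proposition}

\section{A Common Route to All Five Forms}
\label{sec:tools}

\paragraph{Counting}
Fix one improvement as a unit. We measure any other change by the number of
units that many copies of it are worth, per copy.

\begin{lemma}\label{lem:count}
Let $\Phi$ be a symmetric, responsive function on the lists over a nondegenerate
interval $D$. Suppose that for all $x,y$ of equal length and all $t\in D$,
\begin{equation}\label{cancel}
\Phi(x)\le\Phi(y)\iff\Phi(x,t)\le\Phi(y,t).
\end{equation}
Then there is a continuous, strictly increasing $f:D\to\R$ such that $\Phi$ and
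$S_f$ rank lists of equal length alike. If $\tilde f:D\to\R$ satisfies
$\Phi(x)<\Phi(y)\Rightarrow S_{\tilde f}(x)\le S_{\tilde f}(y)$ for lists of
equal length, then $\tilde f=cf+d$ with constants $c,d$.

The same holds for $D=[0,\gamma]\cup\{1\}$ with $0<\gamma<1$, provided that
$\Phi(1,0^{\times(n-1)})\le\Phi(\gamma^{\times n})$ for some $n\ge2$.
\end{lemma}

\paragraph{Lotteries}
A lottery with rational probabilities is a list of equally likely outcomes. This
gives the tool for $C$ and $L$.

\begin{lemma}\label{lem:lottery}
Let $D$ be $\R$ or $[0,\gamma]\cup\{1\}$ with $0<\gamma<1$, and let $\Phi$ be
responsive and independent on the lotteries on $D$. Then $\Phi(\mu)=F(\E_\mu f)$
with continuous, strictly increasing $f,F$. If $\tilde f$ satisfies
$\Phi(\mu)<\Phi(\nu)\Rightarrow\E_\mu\tilde f\le\E_\nu\tilde f$, then
$\tilde f=cf+d$.
\end{lemma}

\paragraph{Negligible entries}
The substitution $x=2^{-I}$ turns an infinitely powerful human into an entry
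$0$, like an unreachable goal, and it turns shifts into multiplications. So let
$J$ be $(0,1]$ or $(0,\infty)$. Call a function $\Phi$ on the lists over $J$
\textbf{\textit{regular}} if it is responsive and $\Phi(x,t)\to\Phi(x)$ as
$t\downarrow0$. Call it \textbf{\textit{scale invariant}} if multiplication by
each $\gamma\in(0,1)$ preserves strict comparisons. The next lemma lets us pass
from strict comparisons to ties and to lists of different lengths.

\begin{lemma}\label{lem:ties}
Let $A,B$ be responsive on the lists over $J$, with
$A(x)<A(y)\Rightarrow B(x)<B(y)$ for lists of equal length. Then $A$ and $B$
rank lists of equal length alike. If both are regular, they rank all lists
alike.
\end{lemma}

In particular, if $J=(0,\infty)$ and multiplication by each $c>1$ preserves
strict comparisons, then it preserves the whole ranking for each length. So does
its inverse, and $\Phi$ is scale invariant. The tool for $I$ and $P$ is this.

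\begin{lemma}\label{lem:sum}
If $\Phi$ is regular, independent, and symmetric, then $\Phi=F\circ S_f$, where
$f$ on $J\cup\{0\}$ and $F$ on $(0,\infty)$ are continuous and strictly
increasing and $f(0)=0$. If $\Phi$ is also scale invariant, then
$f(t)=\alpha t^\zeta$ with $\alpha,\zeta>0$.
\end{lemma}

\paragraph{Removing the discount}
Suppose the dates are rescaled so that a lone entry $a$ has the same value at
every date. Then $(a,0,0)$ ties with $(0,0,a)$. These lists share their middle
entry, so by independence $(a,b,0)$ ties with $(0,b,a)$. Hence $a$ and $b$
commute, and Lemma~\ref{lem:sum} applies. The proof of our last lemma carries
this out with small entries in place of zeros.

\begin{lemma}\label{lem:time}
Let $\Phi$ be regular, independent, and scale invariant on the lists over
$(0,\infty)$. Suppose that $\Phi(t)=t$ on lists with one entry and that
prefixing any common entry preserves strict comparisons. Then there are
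$\gamma,\eta>0$ with
$\Phi(x_0,\dots,x_n)=\big(\sum_i\gamma^ix_i^\eta\big)^{1/\eta}$ for all lists.
\end{lemma}

\section{Conclusion}
\label{sec:conclusion}

HP's five functional forms follow from one counting argument, because their
axioms allow entries to be repeated and negligible entries to be dropped. The
proof also shows what the disempowerment axioms (P4) and (T4) do. Together with
the other axioms, they already force aversion to inequality between people and
between dates. A designer who wants the linear form at either level must
therefore give up an axiom. HP's choices of $f^G=\mathrm{id}$ with a linear
$F^G$, and of $\rho>0$, remain modeling decisions. We have not revisited their
analysis of the robot's behavior in example situations.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item F.~Bohnenblust. An axiomatic characterization of $L_p$-spaces.
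{\em Duke Math.\ J.}, 6:627--640, 1940.
\item P.~Dasgupta, A.~Sen, and D.~Starrett. Notes on the measurement of
inequality. {\em J.\ Economic Theory}, 6:180--187, 1973.
\item G.~Debreu. Topological methods in cardinal utility theory. In
{\em Mathematical Methods in the Social Sciences, 1959}, pages 16--26. Stanford
University Press, 1960.
\item G.~H.~Hardy, J.~E.~Littlewood, and G.~P\'olya. {\em Inequalities}.
Cambridge University Press, 1934.
\item J.~Heitzig and R.~Potham. A fair objective for
human-empowerment-preserving AI: Desiderata, design, and likely behavioral
consequences. arXiv:2608.08240, 2026.
\item O.~H\"older. Die Axiome der Quantit\"at und die Lehre vom Mass.
{\em Ber.\ Verh.\ S\"achs.\ Ges.\ Wiss.\ Leipzig, Math.-Phys.\ Cl.}, 53:1--64,
1901.
\item A.~S.~Klyubin, D.~Polani, and C.~L.~Nehaniv. Empowerment: A universal
agent-centric measure of control. In {\em IEEE Congress on Evolutionary
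Computation}, 2005.
\item A.~N.~Kolmogorov. Sur la notion de la moyenne. {\em Atti Accad.\ Naz.\
Lincei Rend.}, 12:388--391, 1930.
\item T.~C.~Koopmans. Stationary ordinal utility and impatience.
{\em Econometrica}, 28:287--309, 1960.
\item A.~Kothiyal, V.~Spinu, and P.~P.~Wakker. Average utility maximization: A
preference foundation. {\em Operations Research}, 62:207--218, 2014.
\item D.~H.~Krantz, R.~D.~Luce, P.~Suppes, and A.~Tversky. {\em Foundations of
Measurement}, volume~I. Academic Press, 1971.
\item V.~Myers, E.~Ellis, S.~Levine, B.~Eysenbach, and A.~Dragan. Learning to
assist humans without inferring rewards. In {\em NeurIPS}, 2024.
\item M.~Nagumo. \"Uber eine Klasse der Mittelwerte. {\em Japanese J.\ Math.},
7:71--79, 1930.
\item J.~Pfanzagl. A general theory of measurement: Applications to utility.
{\em Naval Research Logistics Quarterly}, 6:283--294, 1959.
\item M.~Pivato. Additive representation of separable preferences over infinite
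products. {\em Theory and Decision}, 77:31--83, 2014.
\item K.~W.~S.~Roberts. Possibility theorems with interpersonally comparable
welfare levels. {\em Review of Economic Studies}, 47:409--420, 1980.
\item J.~Ruiz-Serra, T.~Gaven\v{c}iak, and J.~Heitzig. Goal revelation as a
bridge between information-theoretic empowerment and capability-based human
power. arXiv:2611.07247, 2026.
\item J.~von Neumann and O.~Morgenstern. {\em Theory of Games and Economic
Behavior}, second edition. Princeton University Press, 1947.
\item P.~Wakker. The repetitions approach to characterize cardinal utility.
{\em Theory and Decision}, 20:33--40, 1986.
\end{list}}

\clearpage
\appendix
\begin{center}{\Large\bfseries Technical Appendix}\end{center}

\section{Proofs}
\label{app:proofs}

We use two textbook facts. A continuous solution of Cauchy's equation
$\varphi(a+b)=\varphi(a)+\varphi(b)$ on $\R$ or $[0,\infty)$ is linear; taking
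logarithms gives the multiplicative versions. A continuous, strictly
midpoint-convex function on an interval is strictly convex.

\subsection{The Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
{\em Ordering the changes.}
For a list $x$, let $[x]$ be the formal sum of the symbols $[x_i]$. The
differences $[y]-[x]$ of lists of equal length form an abelian group $V$. Give
$[y]-[x]$ the sign of $\Phi(y)-\Phi(x)$. This is well defined. If
$[y]-[x]=[y']-[x']$, then $(y,x')$ is a permutation of $(y',x)$, so by symmetry
and \eqref{cancel} the numbers
\[
\Phi(y)-\Phi(x),\qquad
\Phi(y,x')-\Phi(x,x')=\Phi(y',x)-\Phi(x',x),\qquad
\Phi(y')-\Phi(x')
\]
have the same sign. The sum of nonnegative elements $[y]-[x]$ and $[y']-[x']$ is
nonnegative, since $\Phi(x,x')\le\Phi(y,x')\le\Phi(y,y')$. Write $v\le v'$ when
$v'-v$ is nonnegative. This relation is complete, transitive, and compatible
with addition.

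{\em No change is infinitely large.}
Let $v=[y]-[x]>0$ and $t\in D$. Then $\Phi(x,t)<\Phi(y,t)$, and this inequality
survives a small change of $t$ on either side. Hence
\begin{equation}\label{near}
-v<[t']-[t]<v\qquad\text{for all $t'\in D$ near $t$.}
\end{equation}
Call $t$ and $t'$ equivalent if $-mv\le[t']-[t]\le mv$ for some integer $m\ge1$.
By \eqref{near} the classes are open, so an interval lies in one class. If
$D=[0,\gamma]\cup\{1\}$, the extra hypothesis gives
$0<[1]-[0]\le n([\gamma]-[0])$, so $1$ is in that class too. The elements
$[t']-[t]$ generate $V$. Therefore every element of $V$ lies between $-mv$ and
$mv$ for some $m$.

{\em Counting.}
Fix a nondegenerate interval $[a,b]\subseteq D$ and put $u=[b]-[a]>0$. For
$v\in V$, let $k(v)$ be the largest integer $k$ with $ku\le v$. It exists by the
previous step, and
\[
k(v)+k(v')\le k(v+v')\le k(v)+k(v')+1.
\]
So consecutive terms of $2^{-n}k(2^nv)$ differ by at most $2^{-n-1}$, and the
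limit $w(v)$ exists and is additive in $v$. Also $w(u)=1$, and $v\ge0$ implies
$w(v)\ge0$. If $v>0$, then $u\le mv$ for some $m$, so $w(v)\ge1/m$. Thus $w(v)$
always has the sign of $v$.

Put $f(t)=w([t]-[a])$. Then $w([y]-[x])=S_f(y)-S_f(x)$, so $\Phi$ and $S_f$ rank
lists of equal length alike, and $f$ is strictly increasing. Cutting $[a,b]$
into $n$ pieces writes $u$ as a sum of $n$ positive elements, one of which has
$w(v)\le1/n$. With \eqref{near}, this shows that $f$ is continuous.

{\em Uniqueness.}
The map $\tilde w([y]-[x])=S_{\tilde f}(y)-S_{\tilde f}(x)$ is additive, and it
is nonnegative on positive elements. Apply it to $(k-1)u<2^nv<(k+1)u$, where
$k=k(2^nv)$. Dividing by $2^n$ and taking the limit gives
$\tilde w(v)=\tilde w(u)w(v)$. Hence $\tilde f(t)=\tilde w(u)f(t)+\tilde f(a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Identify a list with the lottery that gives its entries equal weight. Fix $x,y$
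of length $n$. For $\ell\ge n$, let $\sigma_\ell$ be the sign of
$\Phi(y,z)-\Phi(x,z)$, where $z$ consists of $\ell-n$ further entries. By
independence it does not depend on $z$. Pass from $(x,z)^{\times k}$ to
$(y,z)^{\times k}$ by exchanging one copy of $x$ at a time. Every step changes
$\Phi$ with sign $\sigma_{k\ell}$. Repeating a list does not change its lottery,
so the total change has sign $\sigma_\ell$. Hence $\sigma_{k\ell}=\sigma_\ell$,
and so $\sigma_n=\sigma_{n(n+1)}=\sigma_{n+1}$. This is \eqref{cancel}. If
$D=[0,\gamma]\cup\{1\}$, the extra hypothesis holds because
$\Phi(1,0^{\times(n-1)})\to\Phi(\delta_0)<\Phi(\delta_\gamma)$.

Lemma~\ref{lem:count} now supplies $f$ and its uniqueness. Any two lotteries
with rational probabilities are lists of a common length, so $\Phi(\mu)$ and
$\E_\mu f$ rank such lotteries alike.

Fix $a<b$ in $D$. For $m\in[f(a),f(b)]$, let $F(m)$ be the value of $\Phi$ at
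the lottery on $\{a,b\}$ under which $f$ has mean $m$. Then $F$ is continuous.
It is strictly increasing on a dense set, and hence everywhere. Let $\mu$ be a
rational lottery on $D\cap[a,b]$. Comparing it with rational lotteries on
$\{a,b\}$ whose means approach $\E_\mu f$ from below and above gives
$\Phi(\mu)=F(\E_\mu f)$. By continuity in the probabilities, this holds for all
lotteries on $D\cap[a,b]$. The identity also shows that enlarging $[a,b]$ only
extends $F$, so a single $F$ works for all lotteries.
\end{proof}

We record two facts about a regular $\Phi$. The first is
\begin{equation}\label{pad}
\Phi(x,t^{\times k})\downarrow\Phi(x)\qquad\text{as }t\downarrow0.
\end{equation}
Indeed, appending an entry increases $\Phi$. Given $\epsilon>0$, we can choose
$t_1,\dots,t_k$ in turn so that $\Phi(x,t_1,\dots,t_k)<\Phi(x)+\epsilon$, and
the bound persists when all $t_i$ are replaced by any $t\le\min_i t_i$. Second,
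if $\Phi$ is also independent and $x,y$ have equal length, then
\begin{equation}\label{append}
\Phi(x)<\Phi(y)\ \Longrightarrow\ \Phi(x,t)<\Phi(y,t)\qquad\text{for all }t\in J.
\end{equation}
This holds for small $t$ by regularity, and then for all $t$ by independence.

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
In both cases, $A(x)<A(y)$ implies $B(x)\le B(y)$. For different lengths, pad
the shorter list with small entries and use \eqref{pad} for $A$ and $B$. Now
suppose $A(x)\le A(y)$. Lowering one entry of $x$ gives $x'$ with $A(x')<A(y)$,
so $B(x')\le B(y)$. Letting $x'\to x$ gives $B(x)\le B(y)$. If $A(x)<A(y)$,
lower one entry of $y$ slightly to get $y'$ with $A(x)<A(y')$. Then
$B(x)\le B(y')<B(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
By \eqref{append} and symmetry, Lemma~\ref{lem:ties} applies to the regular
functions $\Phi$ and $\Phi(t,\cdot)$. So adding a common entry never changes a
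comparison, whatever the lengths. Now allow entries $0$, and let $\Phi$ ignore
them. Then $x\mapsto\Phi(1,x)$ satisfies the hypotheses of Lemma~\ref{lem:count}
on $J\cup\{0\}$, where regularity gives responsiveness at $0$. Normalize the
resulting $f$ by $f(0)=0$. Padding with zeros shows that $S_f$ ranks all lists
over $J$ as $\Phi(1,\cdot)$ does, and hence as $\Phi$ does. So $\Phi=F\circ S_f$
with $F$ strictly increasing. Every $r>0$ equals $S_f(x)$ for a list $x$ whose
first entry lies in $(0,1)$. Varying that entry shows that $F$ is continuous at
$r$.

Let $\Phi$ be scale invariant and $\gamma\in(0,1)$. Put
$\tilde f(t)=f(\gamma t)$. For lists of equal length, $S_f(x)<S_f(y)$ implies
$S_{\tilde f}(x)\le S_{\tilde f}(y)$. This holds for positive lists by
assumption, and for lists with zeros by continuity of $f$. So
$f(\gamma t)=cf(t)+d$ by Lemma~\ref{lem:count}. Setting $t=0$ and $t=1$ gives
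$d=0$ and $c=f(\gamma)/f(1)$. Thus $\varphi=f/f(1)$ satisfies
$\varphi(\gamma t)=\varphi(\gamma)\varphi(t)$. By Cauchy's equation,
$\varphi(t)=t^\zeta$ on $(0,1]$, with $\zeta>0$ because $\varphi$ is strictly
increasing. For $t>1$, take $\gamma=1/t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Every list $x$ ties with the list whose only entry is $\Phi(x)$. By
Lemma~\ref{lem:ties}, this tie survives scaling and prefixing. So for all
$c,t>0$,
\begin{equation}\label{rec}
\Phi(cx)=c\,\Phi(x),\qquad \Phi(t,x)=\Phi(t,\Phi(x)).
\end{equation}
(The first identity for $c>1$ follows from the one for $1/c$.)

{\em The rescaling factor.}
The limit $\kappa=\lim_{t\downarrow0}\Phi(t,1)\ge0$ exists by monotonicity. We
claim that $\kappa>0$. By responsiveness there is $a>1$ with
$\Phi(a,1,\frac12)<\Phi(1,1,1)$. Changing the shared middle entry gives
\[
a<\Phi(a,t,\tfrac12)<\Phi(1,t,1)=\Phi(1,\Phi(t,1))\qquad\text{for all }t>0.
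\]
If $\kappa$ were $0$, the right side would tend to $\Phi(1)=1<a$.

Put $\Psi(x_0,\dots,x_n)=\Phi(x_0,x_1/\kappa,\dots,x_n/\kappa^n)$. Then $\Psi$
is regular, independent, and scale invariant, and $\Psi(t)=t$. By \eqref{rec} we
have $\Phi(t,r)=r\,\Phi(t/r,1)\downarrow\kappa r$, and therefore
\begin{equation}\label{front}
\Psi(t,x)=\Phi\big(t,\Psi(x)/\kappa\big)\downarrow\Psi(x)
\qquad\text{as }t\downarrow0.
\end{equation}

{\em Symmetry.}
Let $0<a<a'$ and $b>0$. By \eqref{pad} and \eqref{front},
$\Psi(a,t,t)<a'<\Psi(t,t,a')$ for all small $t$. Changing the shared middle
entry gives
\[
\Psi(a,b,t)<\Psi(t,b,a').
\]
Letting $t\downarrow0$ and then $a'\downarrow a$ yields $\Psi(a,b)\le\Psi(b,a)$.
Exchanging $a$ and $b$ gives equality. This tie survives appending common
entries, by \eqref{append} and Lemma~\ref{lem:ties}. It survives prefixing them
by the identity in \eqref{front}. So adjacent entries of any list can be
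swapped, and $\Psi$ is symmetric.

By Lemma~\ref{lem:sum}, $\Psi(x)=F(\alpha\sum_ix_i^\eta)$ for some
$\alpha,\eta>0$. Since $\Psi(t)=t$, this is $(\sum_ix_i^\eta)^{1/\eta}$.
Replacing $x_i$ by $\kappa^ix_i$ proves the claim with $\gamma=\kappa^\eta$.
\end{proof}

\subsection{Individual-Level Metrics}

\begin{proof}[Proof of Proposition~\ref{prop:C}]
By (C2,\,3), a terminal state has capability $1$ if it lies in $g$ and $0$
otherwise. By (C2,\,3,\,5), $\Phi(\delta_0)=0$ and
$\gamma:=\Phi(\delta_1)\in(0,1)$. By continuity, games with one random step
realize every capability in $[0,\gamma]$. Joining games under a new root then
realizes every lottery on $D=[0,\gamma]\cup\{1\}$. By monotonicity, $\Phi$ maps
these lotteries into $[0,\gamma]$, so by backward induction no capability
outside $D$ occurs. Lemma~\ref{lem:lottery} gives $\Phi(\mu)=F^G(\E_\mu f^G)$,
with $F^G(f^G(0))=0$ and $F^G(f^G(1))=\gamma<1$. Linear interpolation extends
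$f^G$ to $[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:I}]
By (I1--4), $\Phi$ is regular, independent, and symmetric on the lists over
$(0,1]$. Lemma~\ref{lem:sum} gives $\Phi=F^I\circ S_{f^I}$ there. Zero entries
affect neither side, by (I4) and $f^I(0)=0$.

Under (I5), $f^I(m-\epsilon)+f^I(m+\epsilon)$ is strictly increasing in
$\epsilon>0$, and so by continuity it exceeds $2f^I(m)$. Hence $f^I$ is strictly
convex. Under (I6), Lemma~\ref{lem:sum} gives $f^I(t)=\alpha t^\zeta$, and
strict convexity forces $\zeta>1$.

Put $H(X)=F^I(\alpha X)$. The sum $\sum_ix_i^\zeta$ takes every positive value,
so (I7) says that $H(kX)=H(X)+H(k)$ for all $X>0$ and integers $k\ge1$. Thus
$H(1)=0$ and $H(kX/m)=H(X)+H(k)-H(m)$. Comparing with the case $X=1$ gives
$H(qX)=H(q)+H(X)$ for all rational $q>0$, and by continuity for all $q>0$. So
$H=\lambda\ld$, with $\lambda>0$ because $H$ is strictly increasing.
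\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Let $p(s)$ be the law of the outcome. The left side equals
$\mathbb H(s)-\zeta\,\mathbb H(s|a)$, which by concavity of the logarithm is
\[
\E\ld\frac{p(s|a)^\zeta}{p(s)}\le\ld\E\frac{m_s^\zeta}{p(s)}
\le\ld\sum_sm_s^\zeta.\qedhere
\]
\end{proof}

\subsection{Population-Level Metrics}

Below, $\ld$ acts on lists entry by entry.

\begin{proof}[Proof of Proposition~\ref{prop:P}]
By (P1--4), $\hat\Phi(x)=-\Phi(-\ld x)$ is regular, independent, and symmetric
on the lists over $(0,\infty)$. Take $f,F$ from Lemma~\ref{lem:sum} and put
$f^P(a)=-f(2^{-a})$ and $F^P(y)=-F(-y)$. This proves the first claim.

Under (P5), $\hat\Phi$ is scale invariant, by the remark after
Lemma~\ref{lem:ties}. So $f(t)=\alpha t^\xi$ and $f^P(a)=-\alpha2^{-\xi a}$ with
$\alpha,\xi>0$. Under (P8), Cauchy's equation gives
$F^P(-\alpha2^{-\xi a})=\Phi(a)=ca$ for some $c>0$. This is the stated $F^P$,
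with $\lambda=c/\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
By (T2,\,8), $\Phi(a)=ca$ on lists with one entry, for some $c>0$. By
(T2--5,\,7) and the remark after Lemma~\ref{lem:ties}, the function
$\hat\Phi(x)=2^{-\Phi(-\ld x)/c}$ satisfies the hypotheses of
Lemma~\ref{lem:time}. Undoing the substitution gives
\[
\Phi(a_0,\dots,a_n)=-\frac c\eta\,\ld\sum_i\gamma_r^i\,2^{-\eta a_i}
\]
with $\gamma_r,\eta>0$. For $a<b$, (T6) now says that
$(1-\gamma_r)(2^{-\eta a}-2^{-\eta b})>0$. Hence $\gamma_r<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:L}]
Take $f,F$ from Lemma~\ref{lem:lottery}, normalized by $f(0)=0$. By (L4) and the
uniqueness statement, for each $\tau<0$ the function $f(\cdot+\tau)$ is an
affine function of $f$. The slope is positive because both functions are
strictly increasing, so inverting the relation covers $\tau>0$ as well.
Evaluating at $0$ identifies the constant term, and we get
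\[
f(t+\tau)=c(\tau)f(t)+f(\tau),\qquad c(\tau)>0,
\]
for all real $t,\tau$. The left side is symmetric in $t$ and $\tau$, so
$(c(\tau)-1)f(t)=(c(t)-1)f(\tau)$. Setting $t=1$ shows that $c=1+\beta f$ for a
constant $\beta$. If $\beta=0$, then $f$ is additive and hence linear. Otherwise
$c$ is continuous and nonconstant with $c(t+\tau)=c(t)c(\tau)$, so
$c(t)=2^{-\rho t}$ with $\rho\ne0$, and $f=(c-1)/\beta$.

A lottery $\mu$ ties with the point mass at $f^{-1}(\E_\mu f)$. In the two cases
this point is $\E T$ or $-\rho^{-1}\ld\E2^{-\rho T}$. By (L2,\,5),
$\Phi(\delta_a)=c_0a$ for some $c_0>0$. This gives the three stated forms, with
$\lambda=c_0$ in the linear case and $\lambda=c_0/|\rho|$ otherwise.
\end{proof}

\end{document}
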